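# When is optimal covariance shrinkage feasible for high dimensional dependent data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent Gaussian observations, nonlinear shrinkage of the sample eigenvalues is asymptotically best among all rotation equivariant covariance estimators. We ask whether a best estimator exists for a stationary Gaussian time series whose dimension $N$ and length $T$ satisfy $N/T\to c$. The answer has a phase transition. For large $c$, a noncommutative polynomial in the sample autocovariances, computable in polynomial time, is best, and no cross-sectional structure is needed. For small $c$ no estimator is best, even for moving averages of order one. For estimation of the spectral density we find the minimax regret exactly: summed over sample sizes, it equals the metric entropy of the model modulo rotations. This follows from an identity between mutual information and Bayes risk that holds for every prior.

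*AMS subject classification:* 62H12; 62C12; 62M10

*Keywords:* Equivariance; Metric entropy; Sample autocovariance; Shrinkage; Weak dependence

## 1. Introduction

We study how well a large covariance matrix can be estimated from a time series whose length is comparable to its dimension. When nothing is known about the eigenvectors, it is natural to use estimators that rotate with the data. For each process one such estimator has the smallest risk. This oracle depends on unknown quantities, and the question is whether a feasible estimator can match it.

For independent Gaussian data the answer is yes. Ledoit and Wolf [11] gave feasible optimal linear shrinkage. The oracle keeps the sample eigenvectors (see [19]), and nonlinear shrinkage [10,12] finds the best eigenvalues to go with them, under regularity conditions on the spectrum. For dependent data, Sancetta [16] obtained feasible optimal linear shrinkage towards a target with $O(N^\beta)$ estimated entries, $\beta<2$; see also Bartz and Müller [1]. Burda and Jarosz [4] derived the optimal eigenvalues when the dependence is separable. These results optimize within a prescribed family. Under dependence the sample covariance is not sufficient, and such a family need not contain the oracle.

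Here we compete with all equivariant estimators. We show that this is possible when $N/T$ is large and impossible when it is small. We then determine, for any model, the exact total price of not knowing the oracle. The price is zero if and only if the model has entropy $o(N^2)$ once rotations are factored out. So a form of Sancetta's restriction $\beta<2$, placed on the model instead of the target, is necessary and sufficient.

We assume Gaussian data and a bounded spectral density, neither of which is needed in [16]. Several ideas are borrowed. The positive result adapts the perturbative analysis of Schwinger–Dyson equations by Collins, Guionnet and Maurel-Segala [5]. We need conditional expectations instead of traces, and a regime in which the interaction is not small. The information identity is an analogue, for covariances, of those in [6,15]. Its proof uses the Stein kernel method of Ledoux, Nourdin and Peccati [13]. The passage from information to metric entropy is classical [18].

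Section 2 gives the estimator and the results. Section 3 compares the estimator with eigenvalue shrinkage. All proofs are in Section 4.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm, and $\int$ for the average over $\omega\in[-\pi,\pi]$. Relative entropy is $\mathrm{KL}$ and mutual information is $\mathcal I$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on the number $\kappa$ in Condition 1. They are absolute when $\kappa\le2$.

## 2. Equivariant estimation of the covariance matrix

Let $(Y_t)$ be a mean zero stationary Gaussian process in $\mathbb R^N$. Put
$$\Gamma_h:=\mathbb EY_{t+h}Y_t',\qquad \Sigma:=\Gamma_0,\qquad f(\omega):=\sum_h\Gamma_he^{-ih\omega}.$$
We observe the $N\times T$ matrix $Y=Y^T:=(Y_1,\dots,Y_T)$, whose law is $P_f$. The risk of an estimator is $R_T(\hat\Sigma,f):=N^{-1}\mathbb E\|\hat\Sigma-\Sigma\|_2^2$.

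**Definition 1.** An estimator is *equivariant* if $\hat\Sigma(VY)=V\hat\Sigma(Y)V'$ for all orthogonal $V$. The *oracle risk* $R_T^*(f)$ is the infimum of $R_T(\hat\Sigma,f)$ over equivariant estimators.

The following description is standard; see [19] for independent data.

**Proposition 1.** *Fix $f$. Let $U$ be Haar distributed on $O(N)$ and, given $U$, let $Y\sim P_{UfU'}$. Then $\Sigma_T^*(Y):=\mathbb E[U\Sigma U'\mid Y]$ is equivariant and has risk $R_T^*(f)$. For equivariant $\hat\Sigma$,*
$$R_T(\hat\Sigma,f)-R_T^*(f)=N^{-1}\mathbb E\|\hat\Sigma-\Sigma_T^*\|_2^2 .$$
*For arbitrary $\hat\Sigma$, we have $R_T^*(f)\le\sup_VR_T(\hat\Sigma,VfV')$.*

We now define a feasible estimator. Let
$$\hat\Gamma_h:=T^{-1}\sum_{1\le t,\,t+h\le T}Y_{t+h}Y_t',\qquad m:=\lceil T^{3/4}\rceil,\qquad k:=\lfloor\sqrt{\log N}\rfloor .$$
Define $\check\Gamma_h$ like $\hat\Gamma_h$, but omitting the last $m$ observations. Let $\mathcal V$ be the span of $I$ and all products $\check\Gamma_{h_1}\cdots\check\Gamma_{h_j}$ with $j\le k$ and $|h_i|\le k$. With $\Pi$ the Frobenius projection onto $\mathcal V$, set
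$$\tilde\Sigma_T:=\Pi\Big(m^{-1}\sum_{t>T-m}Y_tY_t'\Big).\tag{1}$$
There are at most $(2k+2)^k=N^{o(1)}$ products, so (1) is a small least squares problem. It is symmetric and equivariant, and it uses no knowledge of $f$. For independent data, sample splitting appears in [9] and polynomials in $\hat\Gamma_0$ in [3].

**Condition 1.** For a fixed $\kappa>1$, $f$ belongs to the class $\mathcal F$ defined by
$$f(\omega)\ge\kappa^{-1}I,\qquad \sum_h(1+|h|)^2\|\Gamma_h\|\le\kappa .$$

**Condition 2.** $N\to\infty$ and $N/T\to c\in(0,\infty)$.

Let $\mathcal F_1\subset\mathcal F$ consist of the moving averages of order one, that is, the processes with $\Gamma_h=0$ for $|h|>1$.

**Theorem 1.** *There are numbers $0<c_0(\kappa)\le c_1(\kappa)<\infty$ such that the following hold under Conditions 1 and 2.*

(1) *If $c>c_1$, then*
$$\sup_{f\in\mathcal F}\big[R_T(\tilde\Sigma_T,f)-R_T^*(f)\big]\to0 .$$

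(2) *If $c<c_0$, then, with the infimum over all estimators,*
$$\liminf_N\ \inf_{\hat\Sigma}\sup_{f\in\mathcal F_1}\big[R_T(\hat\Sigma,f)-R_T^*(f)\big]>0 .$$
*Moreover, for small $c$ and large $N$, every estimator satisfies $R_T(\hat\Sigma,f)\gtrsim c$ at some $f\in\mathcal F_1$ with $R_T^*(f)\lesssim c^2$.*

(3) *For $\kappa\le2$, $c_0\asymp c_1\asymp(\kappa-1)^2$. Also $c_0\to\infty$ as $\kappa\to\infty$.*

Next we ask which models admit an optimal estimator at every ratio. The answer is exact when the target is the whole of $f$ and the loss is the Whittle form of the entropy loss,
$$D(f,g):=\frac12\int\big[\operatorname{tr}(g^{-1}f)-\log\det(g^{-1}f)-N\big].$$
Estimates $g$ are spectral densities with $\kappa^{-1}I\le g\le\kappa I$. Let $D_t^*(f)$ be the least risk at $f$ of an equivariant estimator based on $Y^t$.

**Definition 2.** A *model* $\mathcal G$ is a sequence of nonempty closed sets $\mathcal G_N\subset\mathcal F$, invariant under $f\mapsto VfV'$. Its *cumulative regret* is
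$$\operatorname{Reg}_T:=\inf_{(\hat f_t)}\sup_{f\in\mathcal G_N}\sum_{t=0}^{T-1}\big[\mathbb ED(f,\hat f_t(Y^t))-D_t^*(f)\big].$$
Let $\mathcal N_N(\varepsilon)$ be the $\varepsilon$-covering number of $\mathcal G_N$ in the pseudometric $d$ given by $d(f,g)^2:=\min_{V\in O(N)}N^{-1}\int\|f-VgV'\|_2^2$. The *orbit entropy* is
$$\operatorname{Ent}(\mathcal G):=\lim_{\varepsilon\downarrow0}\limsup_NN^{-2}\log\mathcal N_N(\varepsilon)\in[0,\infty].$$

**Theorem 2.** *For every model,*
$$\lim_{\tau\to\infty}\limsup_N N^{-2}\operatorname{Reg}_{\lfloor\tau N\rfloor}=\operatorname{Ent}(\mathcal G).$$
*The regret is $o(N^2)$ for every $\tau$ if and only if $\operatorname{Ent}(\mathcal G)=0$. In that case, for every $c$ in Condition 2, there are an estimator $\hat\Sigma$ and $T'=T-o(T)$ such that*
$$\sup_{f\in\mathcal G_N}\big[R_T(\hat\Sigma,f)-R^*_{T'}(f)\big]\le o(1).$$

Theorem 2 rests on the following finite sample identity.

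**Theorem 3.** *Let $f$ have any prior on $\mathcal F$, and put $\bar f_t:=\mathbb E[f\mid Y^t]$. For all $N\ge1$ and $T\ge2$,*
$$\Big|\mathcal I(f;Y^T)-\sum_{t=0}^{T-1}\mathbb ED(f,\bar f_t)\Big|\lesssim N\sqrt T\log T .$$

### 2.1. Remarks on the theorems

It may seem odd that optimality fails when data are plentiful. The oracle knows the process up to one rotation. For independent data this amounts to $N$ eigenvalues. For a time series it includes the position of $\Sigma$ relative to $\Gamma_1$, which involves about $N^2/2$ parameters. With a long sample the oracle can locate $\Sigma$ by locating $\Gamma_1$. Theorem 1(1) says that with a short sample this knowledge is of no use.

Theorem 1 locates the transition up to a constant factor when $\kappa\le2$. We do not show that there is a single critical ratio, and part (1) comes without a rate. The estimator in Theorem 2 is not claimed to be computationally efficient.

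The orbit entropy is built in the same way as the 1-bounded entropy of Hayes [7], who applies such a construction to matrices with prescribed limiting moments.

### 2.2. Remarks on the technical conditions

Condition 1 imposes short memory and a bounded condition number. The matrices $\Gamma_h$ need not commute or be sparse. The following examples illustrate the entropy condition.

**Example 1.** Suppose each $f\in\mathcal G_N$ has an orthonormal basis, not known to us, in which every $\Gamma_h$ has at most $s_N=o(N^2)$ nonzero entries. Then $\operatorname{Ent}(\mathcal G)=0$. Indeed, at a fixed scale $\varepsilon$ only finitely many lags matter. Their supports can be chosen in $e^{o(N^2)}$ ways, and their entries range over a ball of radius $\kappa\sqrt N$ in dimension $o(N^2)$. This covers independent data, separable dependence, real simultaneously diagonalizable processes as in [14], and independent groups of size $o(N)$ as in [16, Example 2].

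**Example 2.** $\operatorname{Ent}(\mathcal F_1)=\infty$. Take $\Gamma_1=\beta A$, with $A$ from Lemma 5 and $\beta>0$ small, and $\Sigma=I+\beta B$ with $B$ symmetric and $\|B\|\le1$. By Lemma 5, two such processes within distance $\varepsilon$ satisfy $\|B-\tilde B\|_2\lesssim\varepsilon\sqrt N+1$. Admissible matrices $B$ fill at least half of a cube of side $\asymp N^{-1/2}$. Comparing volumes gives $\mathcal N_N(\varepsilon)\ge(C\varepsilon)^{-N^2/2}$ for large $N$.

## 3. Comparison with eigenvalue shrinkage

Lagged covariances are known to reveal hidden directions in source separation [2]. The next example shows how much they can matter for estimating $\Sigma$. Put $\beta:=\min(\kappa-1,1)/10$ and suppose $c\le\beta^2$. Let $B$ be diagonal, with $\lfloor N/2\rfloor$ entries equal to $1$ and the rest equal to $-1$. Consider the process in $\mathcal F_1$ with
$$\Sigma=I+\sqrt c\,B,\qquad\Gamma_1=\beta B .$$

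**Proposition 2.** *For this process, under Condition 2, $\limsup R_T(\tilde\Sigma_T,f)\lesssim c^2/\beta^2$. Every $\hat\Sigma$ that commutes with the sample covariance, even one that uses knowledge of $\Sigma$, has $\liminf R_T(\hat\Sigma,f)\gtrsim c$.*

Thus (1) beats every method that keeps the sample eigenvectors by a factor that is unbounded as $c\to0$.

## 4. Asymptotics for equivariant estimators

**Proof of Proposition 1.** By Bayes' formula, the posterior of $U$ at $VY$ is the posterior of $VU$ at $Y$. So $\Sigma_T^*$ is equivariant. The risk of an equivariant estimator is constant on the orbit of $f$, and hence equals its Bayes risk. The claims now follow from the orthogonality property of the posterior mean. □

The same argument applies to $D$. With $f_t^*:=\mathbb E[UfU'\mid Y^t]$, every equivariant $\hat f_t$ satisfies
$$\mathbb ED(f,\hat f_t)-D_t^*(f)=\mathbb ED(f_t^*,\hat f_t)\gtrsim\mathbb E\int\|f_t^*-\hat f_t\|_2^2 .\tag{2}$$

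Condition 1 is in force throughout. Let $\mathcal C_L(f)$ be the covariance matrix of $L$ consecutive observations. Its spectrum lies in $[\kappa^{-1},\kappa]$.

**Lemma 1.** (a) *$\mathrm{KL}(P_f\|P_g)\lesssim T\int\|f-g\|_2^2$ and $\mathbb E\|\hat\Gamma_h-\Gamma_h\|_2^2\lesssim N^2/T$.*

(b) *Given any set of earlier observations, a block of length $L$ has law $N(\mu,V)$, where $V$ is nonrandom, $\kappa^{-1}I\le V\le\mathcal C_L$, and $\mathbb E|\mu|^2=\operatorname{tr}(\mathcal C_L-V)\lesssim N$.*

(c) *$|\log\det\mathcal C_L(f)-L\int\log\det f|\lesssim N$.*

**Proof.** (a) The relative entropy is $\lesssim\|\mathcal C_T(f)-\mathcal C_T(g)\|_2^2\le T\int\|f-g\|_2^2$. Each entry of $\hat\Gamma_h$ is a Gaussian quadratic form of variance at most $2\kappa^2/T$, and the bias has operator norm at most $\kappa/T$.

(b) The covariance between the block and its past has squared Frobenius norm at most $\sum_{h\ge1}h\|\Gamma_h\|_2^2\lesssim N$. The Schur complement formula gives the claims.

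(c) Condition on the infinite past. The one step prediction error covariance has log determinant $\int\log\det f$ [17], so $\log\det V=L\int\log\det f$. Finally, $0\le\log\det\mathcal C_L-\log\det V\le\kappa\operatorname{tr}(\mathcal C_L-V)$. □

**Lemma 2.** *Let $X,\tilde X$ be centered, jointly Gaussian $n\times p$ matrices, each with covariance operator at most $\kappa I$. For a deterministic $n\times n$ matrix $a$, with probability at least $1-2e^{-x}$,*
$$\|X'a\tilde X-\mathbb EX'a\tilde X\|\lesssim\|a\|\big(\sqrt{n(p+x)}+p+x\big).$$

**Proof.** For unit vectors $u,v$, the pair $(Xu,\tilde Xv)$ is Gaussian in $\mathbb R^{2n}$ with covariance at most $2\kappa I$. Apply Bernstein's inequality to the quadratic form $(Xu)'a\tilde Xv$, and take a union bound over $1/4$-nets of size at most $9^p$. □

Below, a *polynomial* is a polynomial in finitely many noncommuting variables, with real coefficients that do not depend on $N$.

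**Lemma 3.** *Under Condition 2, every polynomial $P$ in the $\hat\Gamma_h$ satisfies $R_T(\tilde\Sigma_T,f)\le R_T(P,f)+o(1)$, uniformly in $f$.*

**Proof.** Let $S$ be the matrix projected in (1). Then
$$\|\tilde\Sigma_T-\Sigma\|_2^2=\|\Sigma-\Pi\Sigma\|_2^2+\|\Pi(S-\Sigma)\|_2^2=\mathrm I+\mathrm{II}.$$
For large $N$, $\mathrm I\le\|P(\check\Gamma)-\Sigma\|_2^2$. The matrix $P(\check\Gamma)-P(\hat\Gamma)$ has rank $O(m)=o(N)$, and its operator norm has bounded moments by Lemma 2. So $\mathbb E\,\mathrm I\le NR_T(P,f)+o(N)$.

For II, condition on the first $T-m$ observations and use Lemma 1(b). Each coordinate of $S$ in an orthonormal basis of $\mathcal V$ has conditional variance $\lesssim(m+|\mu|^2)/m^2$. The conditional bias of $S$ is $m^{-1}\sum_t(\mu_t\mu_t'-\mathbb E\mu_t\mu_t')$, whose mean squared norm is at most $\mathbb E|\mu|^4/m^2\lesssim N^2/m^2$. Hence $\mathbb E\,\mathrm{II}\lesssim(N^{1+o(1)}+N^2)/m^2=o(N)$. □

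The next lemma is the main step towards Theorem 1(1). Fix a free ultrafilter on the integers, and write $\operatorname{Lim}$ for the limit in $N$ along it.

**Lemma 4.** *There is $c_1(\kappa)$, with $c_1\asymp(\kappa-1)^2$ for $\kappa\le2$, with the following property. Suppose Condition 2 holds with $c>c_1$. For every sequence $f_N\in\mathcal F$ and every $\varepsilon>0$, some polynomial $P$ in the $\hat\Gamma_h$ satisfies $\operatorname{Lim}N^{-1}\mathbb E\|P-\Sigma_T^*\|_2^2<\varepsilon$.*

**Proof.** *Step 1: setting.* Put $\tau:=1/c$. For sequences of random $n\times n$ matrices define
$$|X|_\infty:=\sup_{p\ge1}\operatorname{Lim}(\mathbb E\|X\|^p)^{1/p},\qquad\langle X,\tilde X\rangle:=\operatorname{Lim}n^{-1}\mathbb E\operatorname{tr}X'\tilde X,$$
and $|X|_2:=\langle X,X\rangle^{1/2}$. Let $\mathcal M$ be the set of sequences with $|X|_\infty<\infty$. By Hölder's inequality, $|\cdot|_\infty$ is submultiplicative. Since $\operatorname{Lim}\mathbb P(\|X\|>|X|_\infty+\varepsilon)=0$, multiplication by $X$ on either side increases $|\cdot|_2$ on $\mathcal M$ by a factor of at most $|X|_\infty$. Write $X\approx\tilde X$ if $|X-\tilde X|_2=0$. The symbols $a,b$ denote bounded deterministic sequences of $N\times N$ matrices. We put $|a|:=|a|_\infty$ and $\bar a:=N^{-1}\operatorname{tr}a$.

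Let $J_h$ be the $T\times T$ matrix with $(J_h)_{ts}=1\{s-t=h\}$. The covariance operator of $Y$ is $\mathcal C_TX=\sum_h\Gamma_hXJ_h$. Define
$$Q:=N^{-1}Y'Y,\qquad H(a):=N^{-1}Y'aY,\qquad\bar H(a):=\mathbb EH(a)=\sum_hN^{-1}\operatorname{tr}(a\Gamma_h)J_h .$$
We use two settings. Each has a $\sigma$-field $\mathcal D$, a list of generators, and letters $\ell(a)$.

* (A) $n=T$, $Y\sim P_f$, $\mathcal D=\sigma(Q)$, the generators are $Q$ and the $J_h$, and $\ell(a):=H(a)-\bar H(a)$.
* (B) $n=N$, $(U,Y)$ is as in Proposition 1, $\mathcal D=\sigma(Y)$, the generators are the $\hat\Gamma_h$, and $\ell(a):=UaU'$.

Let $\mathcal B$ be the algebra of $\mathcal D$-measurable elements of $\mathcal M$ that are $|\cdot|_2$-limits of polynomials in the generators. In each setting we will choose $r$ so that $|\ell(a)|_\infty\le r|a|/2$. A *word* of degree $j$ is a formal product $W=B_0\ell(a_1)B_1\cdots\ell(a_j)B_j$ with $B_i\in\mathcal B$. Its weight is $w(W):=r^j\prod|B_i|_\infty\prod|a_i|$, so that
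$$|W|_\infty\le2^{-j}w(W).\tag{3}$$

The variance of $n^{-1}\operatorname{tr}W$ has limit zero. To see this, approximate the $B_i$ by polynomials, one at a time. The trace is then that of a polynomial in $N^{-1/2}Y$, its transpose, and bounded deterministic matrices, with $U'Y$ in place of $Y$ in (B). The Gaussian Poincaré inequality and Lemma 2 give variance $O(N^{-2})$. We may therefore replace such normalized traces by their means.

*Step 2: a contraction principle.* Conditional expectation given $\mathcal D$ extends to an orthogonal projection on the Hilbert space completion of $\mathcal M$. Let $\Psi$ lie in its range and be orthogonal to $\mathcal B$. Let $\lambda$ be the least constant such that $|\langle\Psi,W\rangle|\le\lambda w(W)$ for all words. It is finite by (3). Write $X=O^*(\theta)$ if
$$|\langle\Psi,BXW\rangle|\le\theta\lambda|B|_\infty w(W)\quad\text{for all }B\in\mathcal B\text{ and all words }W.$$
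A word $X$ is $O^*(w(X))$. These bounds respect $\approx$ and add over series that converge in $|\cdot|_2$. Multiplying on the left by an element of $\mathcal B$, or on the right by a word, multiplies $\theta$ by the weight of that factor. We will prove that
$$\ell(a)=O^*(r|a|/2)\quad\text{for all }a.\tag{4}$$
Words of degree zero are orthogonal to $\Psi$. Applying (4) to the first letter of any other word gives $\lambda\le\lambda/2$, so $\lambda=0$. As $\Psi$ was arbitrary, (4) implies
$$\mathbb E[\ell(a)\mid\mathcal D]\in\mathcal B.\tag{5}$$

*Step 3: integration by parts.* Put $Z:=\mathcal C_T^{-1}Y$ and $\xi:=N^{-1}(ZY'-YZ')$, where in (B) the covariance is that of $UfU'$. By Lemma 2, $\|Y\|/\sqrt N$ and $\|Z\|/\sqrt N$ have bounded moments.

The function $f^{-1}$ has two bounded derivatives, so its Fourier coefficients satisfy $\|\Theta_h\|\lesssim(1+|h|)^{-2}$. The matrix $J_lJ_h-J_{l+h}$ has norm at most $1$ and rank at most $|l|$. Substituting $Y=\sum_l\Gamma_lZJ_l$ therefore gives
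$$\Big\|Z-\sum_h\Theta_hYJ_h\Big\|_2\lesssim\|Z\|,\tag{6}$$
with $U\Theta_hU'$ in place of $\Theta_h$ in (B).

Let $\Omega_{ij}:=e_ie_j'-e_je_i'$. Let $\partial_{ij}$ be the derivative at $s=0$ along $Y\mapsto e^{s\Omega_{ij}}Y$ in (A), and along $U\mapsto e^{s\Omega_{ij}}U$ in (B). Elements of $\mathcal B$ are constant along these flows. Given $\mathcal D$, the variable being moved has density proportional to $\exp(-\operatorname{tr}Y'Z/2)$ with respect to a rotation invariant measure. Hence
$$\mathbb E[\partial_{ij}F\mp N\xi_{ij}F\mid\mathcal D]=0,\tag{7}$$
with the upper sign in (A). To sum over $i,j$ we use, for any matrix $M$,
$$\sum_{i,j}e_ie_j'M\Omega_{ij}=\sum_{i,j}\Omega_{ij}Me_ie_j'=M'-(\operatorname{tr}M)I.\tag{8}$$
In each application below, the term $M'$ carries an extra factor $1/N$ and is $\approx0$. Write $X\equiv\tilde X$ if $\mathbb E[X-\tilde X\mid\mathcal D]\approx0$.

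*Step 4: proof of (4) in (A), for small $\tau$.* For $\tau\le1$, Lemma 2 gives $|\ell(a)|_\infty\le C_0\sqrt\tau|a|$. Take $r=C_1\sqrt\tau$ with $C_1\ge2C_0$, and suppose $r\le1/(2\kappa)$. The constants $C$ below do not depend on $C_1$.

With probability tending to one, the spectrum of $Q$ lies in $[1/(2\kappa),2\kappa]$. Let $Q^-$ equal $Q^{-1}$ on this event and zero otherwise. Then $QQ^-\approx I$, and $Q^-\in\mathcal B$ by the Weierstrass theorem.

Let $G(a):=N^{-1}Y'aZ-\bar aI$, which has mean zero. From $Y=\mathcal C_TZ$ and (6), after subtracting expectations,
$$\ell(a)=\sum_hG(a\Gamma_h)J_h,\qquad G(I)\approx\sum_h\ell(\Theta_h)J_h.\tag{9}$$

Apply (7) to $F=N^{-2}Y'ae_ie_j'YW$, where $W$ is a word, and sum over $i,j$. The term containing $\xi$ is
$$\big[(G(a)+\bar aI)Q-H(a)(G(I)'+I)\big]W .$$
By (8), differentiating the displayed factors $Y'$ and $Y$ of $F$ gives $\bar aQW-H(a)W$, up to $\approx$. For the letters of $W$, use $\partial_{ij}\ell(b)=N^{-1}Y'(b\Omega_{ij}-\Omega_{ij}b)Y$ and (8) again. The result is
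$$\big[G(a)Q-H(a)G(I)'\big]W\equiv\sum_{W=W_1\ell(b)W_2}\frac1N\Big[\operatorname{tr}(W_1Q)H(ab)-\operatorname{tr}\big(W_1H(b)\big)H(a)\Big]W_2 .$$
The traces are of $T\times T$ matrices, so each contributes a factor $\tau$. Also $H(a)=\bar H(a)+\ell(a)$ is a sum of words of total weight at most $C|a|$. By (3), the term in which $W_1$ has degree $j$ has total weight at most $C\tau r^{-1}2^{-j}|a|w(W)$. Summing over $j$,
$$G(a)Q-H(a)G(I)'=O^*(C\tau|a|/r).$$

Multiply on the right by $Q^-$ and put $\Lambda:=G(I)'Q^-$. By (9), $\Lambda$ is, up to $\approx$, a series of words of total weight at most $Cr$. So $\ell(a)\Lambda=O^*(Cr^2|a|)$. With $\theta:=\tau/r+r^2$ we obtain $G(a)=\bar H(a)\Lambda+O^*(C\theta|a|)$, and (9) gives
$$\ell(a)=\sum_h\bar H(a\Gamma_h)\Lambda J_h+O^*(C\theta|a|).\tag{10}$$

It remains to bound $\Lambda$. The matrix $\ell(I)=Q-\mathbb EQ$ belongs to $\mathcal B$, so it is $O^*(C_0\sqrt\tau)$. Thus (10) with $a=I$ gives
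$$\sum_{h,l}g_{hl}J_l\Lambda J_h=O^*\big(C(\sqrt\tau+\theta)\big),\qquad g_{hl}:=N^{-1}\operatorname{tr}\Gamma_h\Gamma_l.\tag{11}$$
The $g_{hl}$ are the Fourier coefficients of $g(\omega,\nu):=N^{-1}\operatorname{tr}f(\omega)f(\nu)\ge\kappa^{-2}$. This function has bounded mixed derivatives up to order two in each variable. Hence the Fourier coefficients of $1/g$ satisfy $|\gamma_{hl}|\lesssim(1+|h|)^{-2}(1+|l|)^{-2}$.

Apply $X\mapsto\sum\gamma_{hl}J_lXJ_h$ to (11). Since $J_lJ_h\approx J_{l+h}$, this yields $\Lambda=O^*(C(\sqrt\tau+\theta))$. Returning to (10),
$$\ell(a)=O^*\big(C\,[C_1^{-1}+C_1^{-2}+C_1\sqrt\tau]\,r|a|\big).$$
Choose $C_1$ large and then $\tau$ small. This proves (4).

*Step 5: recovering the oracle.* By (5), $X_0:=\mathbb E[H(\Sigma)\mid Q]\in\mathcal B$. The matrix $N^{-1}Y'\Sigma_T^*Y$ is rotation invariant, and hence a function of $Q$. By the tower property in the model of Proposition 1, it equals $X_0$. Also $\operatorname{tr}\Sigma_T^*=\operatorname{tr}\Sigma$, and $\Sigma_T^*$ commutes with every orthogonal matrix that fixes $Y$. These facts determine it:
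$$\Sigma_T^*=sI+N^{-1}YQ^{-1}(X_0-sQ)Q^{-1}Y',\qquad s=\frac{\operatorname{tr}\Sigma-\operatorname{tr}Q^{-1}X_0}{N-T}.$$
Since $\|\Sigma_T^*\|\le\kappa$, we may replace $Q^{-1}$ by $Q^-$, and then $s$ by a constant, up to $\approx$. The matrix between $Y$ and $Y'$ now lies in $\mathcal B$. Approximate it by a polynomial, merge adjacent shifts, and note that
$$N^{-1}YJ_{h_1}QJ_{h_2}\cdots QJ_{h_j}Y'=(T/N)^j\,\hat\Gamma_{-h_1}\cdots\hat\Gamma_{-h_j}.$$
This proves the lemma for some finite $c_1(\kappa)$.

*Step 6: $\kappa$ close to one.* Let $\delta:=\kappa-1\le1/6$, and work in (B) with $r=10$. Apply (7) to $F=N^{-1}e_ie_j'\ell(a)W$, using $\partial_{ij}\ell(b)=\Omega_{ij}\ell(b)-\ell(b)\Omega_{ij}$. By (8),
$$\ell(a)W\equiv\bar aW+\xi\ell(a)W+\sum_{W=W_1\ell(b)W_2}\frac1N\Big[\operatorname{tr}\big(\ell(a)W_1\ell(b)\big)I-\operatorname{tr}\big(\ell(a)W_1\big)\ell(b)\Big]W_2 .$$
By (3), this gives $\ell(a)=\xi\ell(a)+O^*(4|a|)$.

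Let $I_h:=1\{h=0\}I$. By (6), $\xi$ is a series of commutators,
$$\xi\approx\tau\sum_h\big[\ell(\Theta_h-I_h),\,\hat\Gamma_{-h}-I_h\big].$$
Condition 1 gives $\sum\|\Gamma_h-I_h\|\le3\delta$, so a Neumann series gives $\sum\|\Theta_h-I_h\|\le6\delta$. Lemma 2 gives $|\hat\Gamma_h-I_h|_\infty\lesssim\delta+\sqrt c+c$. The series for $\xi$ therefore has total weight $\lesssim\delta^2/c+\delta/\sqrt c+\delta$.

This weight is at most $1/10$ when $\delta\le\delta_0$ and $c\ge C\delta^2$, for suitable absolute constants. Then (4) holds, and (5) with $a=\Sigma$ is the assertion of the lemma. For $\delta_0<\delta\le1$, use the value $c_1(2)$ from Step 5. □

For the negative result we need one matrix that pins down a basis.

**Lemma 5.** *For every large $n$ there is an $n\times n$ matrix $A$, $\|A\|\le1$, with the following property. Let $B$ be $n\times n$ with $\|B\|\le1$, and pad $A$ and $B$ with zeros to any size $N\ge n$. For all $V\in O(N)$, with an absolute constant,*
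$$\|VBV'-B\|_2\lesssim\|VAV'-A\|_2+1 .$$

**Proof.** Kassabov [8, Theorem 3] proved that the symmetric groups have generating sets of size at most an absolute constant $L$ whose Cayley graphs are uniform expanders. Represent the group on $p+1$ points on the vectors with sum zero. This representation is absolutely irreducible. The spectral gap, applied to the action by conjugation, gives $g_1,\dots,g_L\in O(p)$ such that every $p\times p$ matrix $X$ satisfies
$$\|X-p^{-1}(\operatorname{tr}X)I\|_2\lesssim\sum_j\|g_jX-Xg_j\|_2.\tag{12}$$

Split $\mathbb R^n$ into $L+2$ blocks of size $p=\lfloor n/(L+2)\rfloor$ and a last block of bounded size. Let $A_s$ equal $jI$ on block $j$. Let $A_a$ be antisymmetric, with block $(1,j)$ equal to $I$ for $2\le j\le L+2$, block $(2,j+2)$ equal to $g_j$, and all other blocks on or above the diagonal zero. Let $A$ be $A_s+A_a$ divided by a large absolute constant.

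Put $e:=\|VAV'-A\|_2$. Taking symmetric and antisymmetric parts shows that $V$ commutes with each of $A_s$ and $A_a$ up to $O(e)$. From $A_s$, all off-diagonal blocks of $V$ are $O(e)$, including those that meet the padding. From $A_a$, the diagonal blocks then satisfy $\|V_1-V_j\|_2\lesssim e$ for $j\le L+2$, and $\|V_2g_j-g_jV_{j+2}\|_2\lesssim e$. By (12), $V$ is within $O(e+1)$ of a matrix $vI_n\oplus V_0$, which commutes with $B$. □

The last lemma bounds the distance from a Gaussian mixture to a Gaussian. Its right side involves only the change in the mean of $V$ caused by observing $X$.

**Lemma 6.** *Suppose $X\in\mathbb R^n$ has law $N(\mu,V)$ given a random pair $(\mu,V)$. Let $M$ be deterministic, and let $V$ and $M$ have spectra in $[\kappa^{-1},\kappa]$. For $0<\varepsilon\le1/2$,*
$$\mathrm{KL}\big(X\,\|\,N(0,M)\big)\lesssim\mathbb E|\mu|^2+\varepsilon n+\log(1/\varepsilon)\,\mathbb E\big\|\mathbb E[V\mid X]-M\big\|_2^2 .$$

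**Proof.** After a linear change of variables, $M=I$. Let $X_u:=\sqrt{1-u}\,X+\sqrt u\,\zeta$, with $\zeta$ an independent standard Gaussian vector. Let $p_u$ be the density of $X_u$, and put $\rho_u(x):=\nabla\log p_u(x)+x$ and $\Phi(u):=\mathbb E|\rho_u(X_u)|^2$. De Bruijn's identity states that the relative entropy equals $\int_0^1\Phi(u)\,du/(2(1-u))$.

With $V_u:=(1-u)V+uI$,
$$\rho_u(X_u)=\mathbb E\big[\sqrt{1-u}\,\mu+(I-V_u^{-1})(X_u-\sqrt{1-u}\,\mu)\,\big|\,X_u\big].$$
Hence $\Phi(u)\lesssim(1-u)(\mathbb E|\mu|^2+n)$. We use this for $u\le\varepsilon$.

For a smooth compactly supported vector field $\varphi$, Gaussian integration by parts given $(\mu,V)$ yields
$$\mathbb E[\rho_u(X_u)'\varphi(X_u)]=\sqrt{1-u}\,\mathbb E[\mu'\varphi(X_u)]+(1-u)\,\mathbb E\operatorname{tr}[(V-I)\nabla\varphi(X_u)].$$
As $X_u$ is a function of $(X,\zeta)$, we may replace $V-I$ by $\Delta:=\mathbb E[V\mid X]-I$. Integrating by parts in $\zeta$, the last expectation becomes $u^{-1/2}\mathbb E[(\Delta\zeta)'\varphi(X_u)]$. By duality,
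$$\Phi(u)\lesssim(1-u)\big(\mathbb E|\mu|^2+u^{-1}\mathbb E\|\Delta\|_2^2\big).$$
Use this for $u>\varepsilon$ and integrate. □

**Proof of Theorem 1(1).** Otherwise there are $\varepsilon>0$ and $f_N\in\mathcal F$ such that the regret exceeds $2\varepsilon$ on an infinite set of $N$. Choose the ultrafilter to contain this set. The polynomial in Lemma 4 is equivariant, so by Proposition 1 its regret has limit less than $\varepsilon$. This contradicts Lemma 3. □

**Proof of Theorem 1(2) and (3).** All constants in this proof are absolute. Let $\beta:=\min(\kappa-1,1)/10$, and first suppose $c\le\beta^2$. Let $\eta:=\alpha\sqrt c$ for a small constant $\alpha\le1$, and take $A$ from Lemma 5 with $n=N$. For symmetric $B$ with $\|B\|\le1$, define $f_B\in\mathcal F_1$ by
$$\Sigma=I+\eta B,\qquad\Gamma_1=\beta A .$$

*Feasible estimators.* For large $N$, at least half of all symmetric sign matrices have norm at most $3\sqrt N$. A Hamming ball of relative radius $1/4$ contains a fraction at most $e^{-N^2/16}$ of all of them. So there are $\frac12e^{N^2/16}$ admissible matrices $B$ at mutual squared distances $\gtrsim N$. By Lemma 1(a), the relative entropies between the corresponding laws are $\lesssim TN\eta^2\asymp\alpha^2N^2$. For small fixed $\alpha$, Fano's inequality gives
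$$\inf_{\hat\Sigma}\sup_BR_T(\hat\Sigma,f_B)\gtrsim c.\tag{13}$$

*The oracle.* Let $\hat U\in O(N)$ minimize $\|\hat\Gamma_1-\beta\hat UA\hat U'\|_2$, and estimate $\Sigma$ by $I+\eta\hat UB\hat U'$. If the true density is $Uf_BU'$, then
$$\beta\|\hat UA\hat U'-UAU'\|_2\le2\|\hat\Gamma_1-\beta UAU'\|_2 .$$
Lemma 5 with $V=U'\hat U$, Lemma 1(a) and Proposition 1 give
$$\sup_BR_T^*(f_B)\lesssim\frac{\eta^2}{N}\Big(\frac{N^2}{\beta^2T}+1\Big)\lesssim\frac{c^2}{\beta^2}\tag{14}$$
for large $N$. Together, (13) and (14) prove part (2) with $c_0\asymp\beta^2$. With Lemma 4, this proves the first claim of part (3).

*Large $\kappa$.* Let $\kappa\ge2$ and $\varepsilon:=2/\kappa^2$. Fix a small constant $c'$ in the range just treated, and let $c>c'$. Construct $f_B$ in dimension $n:=\lfloor c'T\rfloor$, with ratio $c'$. Then $(\kappa/2)(f_B\oplus\varepsilon I_{N-n})\in\mathcal F_1$, and we drop the factor $\kappa/2$ by rescaling. The added coordinates carry no information, so by (13) every estimator has worst case mean squared Frobenius error $\gtrsim c'n$.

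For the oracle use $\phi(\hat\Gamma_0)+\eta\hat UB\hat U'$, where $\phi(x):=\min(2x,1)$ and $A,B$ are padded. Work in the coordinates in which the process is block diagonal. Let $S_0$ be the padded leading block of $\hat\Gamma_0$. By Lemma 2, $\phi(S_0)=I_n\oplus0$ with probability tending to one, if $c'$ is small. The map $\phi$ is 2-Lipschitz on symmetric matrices in Frobenius norm. Bounding variances entry by entry gives
$$\mathbb E\|\hat\Gamma_0-S_0\|_2^2\lesssim\varepsilon(1+c)N,\qquad\mathbb E\|\hat\Gamma_1-\Gamma_1\|_2^2\lesssim c'n+\varepsilon cN .$$
As in (14), the mean squared error is $\lesssim c'^2n+\varepsilon(1+c)N$. Since $n\sim c'N/c$, this is below half the lower bound when $\varepsilon c(1+c)$ is a small constant. So we may take $c_0\gtrsim\kappa$. □

**Proof of Theorem 3.** Put $d_t:=\mathbb ED(f,\bar f_t)=\frac12\mathbb E\int(\log\det\bar f_t-\log\det f)$. Then $0\le d_t\lesssim N$, and $d_t$ is nonincreasing by concavity. Note that $\bar f_t\in\mathcal F$, since $\mathcal F$ is closed and convex.

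Cut the sample into blocks of length $L:=\lceil\sqrt T\rceil$. Let $X$ be the block after time $t=jL$, and let
$$M_j:=\mathcal C_L(\bar f_t)=\mathbb E[\mathcal C_L(f)\mid Y^t].$$
Given $(f,Y^t)$, the block has law $N(\mu,V)$ as in Lemma 1(b). Then
$$\mathcal I(f;X\mid Y^t)=\mathbb E\,\mathrm{KL}\big(N(\mu,V)\|N(0,M_j)\big)-\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X\mid Y^t)\|N(0,M_j)\big)=\mathrm I-\mathrm{II}.$$

*Term I.* By Lemma 1(b) and the formula for Gaussian relative entropy, replacing $(\mu,V)$ by $(0,\mathcal C_L(f))$ changes this term by $O(N)$. The trace term then has mean $NL$. So Lemma 1(c) gives
$$\mathrm I=\tfrac12\mathbb E\big[\log\det\mathcal C_L(\bar f_t)-\log\det\mathcal C_L(f)\big]+O(N)=Ld_t+O(N).$$

*Term II.* We have $\|\mathcal C_L(f)-V\|_2^2\le\kappa\operatorname{tr}(\mathcal C_L(f)-V)\lesssim N$. Hence $\|\mathbb E[V\mid Y^t,X]-M_{j+1}\|_2^2\lesssim N$. Lemma 6, applied given $Y^t$ with $\varepsilon=1/L$, yields
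$$0\le\mathrm{II}\lesssim\big(N+\mathbb E\|M_{j+1}-M_j\|_2^2\big)\log L .$$

The sequence $(M_j)$ is a martingale, so $\sum_j\mathbb E\|M_{j+1}-M_j\|_2^2\le\kappa^2NL$. Summing over complete blocks by the chain rule, the total error is $\lesssim N(T/L+L)\log L$. An incomplete final block carries information $O(NL)$. By monotonicity, $\sum_jLd_{jL}$ differs from $\sum_{t<T}d_t$ by $O(NL)$. □

**Proof of Theorem 2.** The set $\mathcal G_N$ is compact. Risk functions are equicontinuous on it, because the loss is bounded and Lipschitz in $f$, and $P_f$ is continuous in total variation. The loss is convex in $g^{-1}$, and averaging inverses preserves equivariance. By the minimax theorem, the minimax regret over equivariant estimators is the supremum of the Bayes regret over priors, which may be taken invariant. Bayes rules for invariant priors are equivariant, so allowing all estimators does not change the value.

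Fix an invariant prior and let $[f]$ be the orbit of $f$. Given $[f]$, the prior is that of Proposition 1. Apply Theorem 3 to the prior and to its conditional version. The Bayes regret is then
$$\mathcal I(f;Y)-\mathcal I(f;Y\mid[f])=\mathcal I([f];Y)$$
up to $O(N\sqrt T\log T)$. For $T=\lfloor\tau N\rfloor$, it follows that
$$\operatorname{Reg}_T=\sup\mathcal I([f];Y)+o(N^2),\tag{15}$$
with the supremum over invariant priors.

*Upper bound.* Let $\bar P_f$ be the Haar average of $P_{UfU'}$. Let $\bar P$ be the average of $\bar P_g$ over a minimal $\varepsilon$-net. By convexity and Lemma 1(a),
$$\mathcal I([f];Y)\le\mathbb E\,\mathrm{KL}(\bar P_f\|\bar P)\le\log\mathcal N_N(\varepsilon)+CTN\varepsilon^2 .$$
Let $N\to\infty$ and then $\varepsilon\to0$. This gives $\limsup N^{-2}\operatorname{Reg}_T\le\operatorname{Ent}(\mathcal G)$ for every $\tau$.

*Lower bound.* Take a maximal $\varepsilon$-separated set of orbits. It has at least $\mathcal N_N(\varepsilon)$ elements; give them equal mass. For $\tau\ge1$ and $q:=\lceil\sqrt\tau\rceil$, Lemma 1(a) and Condition 1 give
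$$N^{-1}\mathbb E\int\Big\|\sum_{|h|\le q}\hat\Gamma_he^{-ih\omega}-f\Big\|_2^2\lesssim q/\tau+1/q\lesssim\tau^{-1/2}.$$
By Markov's inequality, the orbit nearest to this estimate is wrong with probability at most $C\varepsilon^{-2}\tau^{-1/2}$. For large $\tau$, Fano's inequality gives
$$\mathcal I([f];Y)\ge(1-C\varepsilon^{-2}\tau^{-1/2})\log\mathcal N_N(\varepsilon)-\log2 .$$
Let $N\to\infty$, then $\tau\to\infty$, then $\varepsilon\to0$. With (15), this proves the formula and the equivalence.

*Estimation of $\Sigma$.* Suppose $\operatorname{Ent}(\mathcal G)=0$. Under Condition 2, choose equivariant $\hat f_t$ with cumulative regret at most $u_N^2$, where $u_N=o(N)$ is a positive integer. Put $\hat\Sigma_t:=\int\hat f_t$. By (2) and Proposition 1,
$$\sum_{t<T}\big[R_t(\hat\Sigma_t,f)-R_t^*(f)\big]\lesssim u_N^2/N,$$
and every summand is nonnegative. Let $T':=T-u_N$, and let $\hat\Sigma$ be the average of $\hat\Sigma_t$ over $T'\le t<T$. The loss is convex and $R_t^*$ is nonincreasing in $t$. So $R_T(\hat\Sigma,f)\le R_{T'}^*(f)+Cu_N/N$. □

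**Proof of Proposition 2.** The first claim follows from Lemmata 3 and 1(a), with $P=I+\sqrt c\,\hat\Gamma_1/\beta$.

For the second, let $S:=\hat\Gamma_0$, and let $M$ be the matrix nearest to $\Sigma$ that commutes with $S$. Then $\|\Sigma-M\|_2^2\le cN$, and
$$\sqrt c\,\|SB-BS\|_2=\big\|[S-I,\Sigma-M]\big\|_2\le2\|S-I\|\,\|\Sigma-M\|_2 .$$
The coordinates of the process are independent, so $\mathbb ES_{ij}^2\gtrsim1/T$ for $i\ne j$. Hence $\mathbb E\|SB-BS\|_2^2\gtrsim cN$. By Lemma 2, $\|S-I\|\lesssim\sqrt c$ outside an event that contributes $o(N)$ to the mean square of the right side. Therefore $c^2N\lesssim c\,\mathbb E\|\Sigma-M\|_2^2+o(N)$, as required. □
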